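\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\Supp}{\mathrm{Supp}}
\newcommand{\norm}[1]{\|#1\|}

\title{A Short Proof of the Linear Convergence of Ada-BlockLISTA\\ for Block-Sparse Signal Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the theorem of Fu, Monardo, Huang and Liu that the unfolded network Ada-BlockLISTA recovers block-sparse signals at a linear rate without activating a false block. We prove it with the same sparsity condition, thresholds and constants by one induction, whose step is a single estimate on a single block. The induction hypothesis is the claimed error bound shared equally among the active blocks, so no error recursion has to be derived or solved. Furthermore, the proof bounds the error of every block and applies to explicit thresholds. Two examples show that the noiseless bound is attained at every layer, and that a normalization used in the original proof cannot be omitted from the statement.
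\end{abstract}

\noindent\textbf{Index Terms:} Compressed sensing, block-sparse, deep unfolding, learned ISTA, block-coherence, linear convergence

\section{Introduction}

Compressed sensing seeks to reconstruct a structured signal from fewer measurements than unknowns. When the non-zero entries are grouped in a few blocks, recovery can be guaranteed in terms of the block-coherence and sub-coherence of the dictionary \cite{EKB}.

A standard solver for such problems is the iterative shrinkage thresholding algorithm (ISTA), which Gregor and LeCun \cite{GL} unfolded into a trainable network, named LISTA. Building on its adaptive variant \cite{AGE}, Fu, Monardo, Huang and Liu introduced Ada-BlockLISTA for block-sparse signals \cite{FMHL0} and proved that it converges linearly \cite[Theorem 2]{FMHL}.

Their proof, the only one of this theorem that we know, follows the scheme of \cite{CLWY,ALISTA}. One first excludes false positives by induction, then sums the errors over the support, takes a supremum over the signal class, and solves the resulting recursion. This scheme also underlies the group-sparse analyses in \cite{Shi,HJM} and the recent exposition in \cite{MN}.

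There is another line of work, in which Jiao, Jin and Lu \cite{JJL} carry the support and an $\ell_\infty$ error bound through the iterations together. Their argument was adapted to learned networks in \cite{Zarka,AGE}. However, these results concern blocks of length one, with thresholds that decay geometrically down to a stopping level. For sparsity $s$ and coherence $\mu$ they require $2s\mu<1$, whereas \cite{FMHL} needs only $(2s-1)\mu<1$ in that case.

In this paper, we give a short proof of the full theorem of \cite{FMHL}. We borrow from \cite{JJL} the idea of treating the support and the largest error together, as well as the use of the fact that shrinkage moves a point by at most the threshold. We reverse the roles of the error and the threshold: in \cite{JJL} the error is bounded by a tuned multiple of the threshold, while here the threshold is bounded through the error estimate that we wish to prove. This leaves no constant to tune, no stopping level, and no loss in the sparsity condition.

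We recall the model and the network in Section \ref{sec:model}. In Section \ref{sec:conv}, we state the theorem and compare the proofs, and in Section \ref{sec:ex} we work out two examples. The complete proof is in the Appendix and relies on no cited result.

\textit{Notation}: For a vector $\bm v$ with blocks $\bm v_q$, we write $\norm{\bm v}_{2,1}=\sum_q\norm{\bm v_q}_2$, and $\Supp(\bm v)=\{q:\bm v_q\ne\bm 0\}$ is its block support. For a matrix, $(\cdot)^H$ is the Hermitian transpose, $\norm{\cdot}$ is the spectral norm, and $\norm{\cdot}_{2,1}$ is the sum of the $\ell_2$ norms of the columns (rows would serve equally well). We let $(u)_+=\max\{u,0\}$.

\section{System Model and Unfolded Network}
\label{sec:model}

In this section, we fix the observation model and the network to be analyzed.

\subsection{System Model}

The observation is
\begin{equation}\label{eq:model}
\bm y=\bm\Phi\bm x^*+\bm\varepsilon\in\mathbb C^N,
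\end{equation}
where $\bm x^*\in\mathbb C^{M}$ consists of $Q\ge2$ blocks of length $P$, and the dictionary $\bm\Phi=[\bm\Phi_1\cdots\bm\Phi_Q]$ has blocks $\bm\Phi_q\in\mathbb C^{N\times P}$. Given $\delta\in(0,1)$, let $\sigma$ be any number such that $\norm{\bm\varepsilon}_2\le\sigma$ with probability at least $1-\delta$. For complex standard normal noise, Markov's inequality allows $\sigma=\sqrt{N/\delta}$, for instance.

\subsection{Brief Review of Ada-BlockLISTA}

The network has weights $\bm W_q\in\mathbb C^{N\times N}$, step sizes $\gamma^{(t)}$ and thresholds $\theta^{(t)}\ge0$. Put $\bm B_q^{(t)}=\gamma^{(t)}\bm\Phi_q^H\bm W_q^H$. Starting from $\bm x^{(0)}=\bm 0$, layer $t$ computes, for each block $q$,
\begin{equation}\label{eq:net}
\bm z_q^{(t+1)}=\bm x_q^{(t)}+\bm B_q^{(t)}\big(\bm y-\bm\Phi\bm x^{(t)}\big),\qquad
\bm x_q^{(t+1)}=\eta_{\theta^{(t)}}\big(\bm z_q^{(t+1)}\big),
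\end{equation}
where $\eta_\theta(\bm z)=(1-\theta/\norm{\bm z}_2)_+\,\bm z$ and $\eta_\theta(\bm 0)=\bm 0$. In words, $\eta_\theta$ shortens $\bm z$ by $\min\{\theta,\norm{\bm z}_2\}$. Thus
\begin{equation}\label{eq:shrink}
\eta_\theta(\bm z)=\bm 0\ \text{ if }\norm{\bm z}_2\le\theta,
\qquad\text{and}\qquad
\norm{\eta_\theta(\bm z)-\bm z}_2\le\theta\ \text{ for all }\bm z.
\end{equation}

\section{Convergence Analysis}
\label{sec:conv}

In this section, we state the convergence theorem and explain where its proof becomes shorter. We begin with the hypotheses.

\medskip
\noindent\textbf{Assumption 1}: The signal $\bm x^*$ lies in the set $\mathcal X(\zeta,s)$ of vectors with at most $s\ge1$ non-zero blocks, each of $\ell_2$ norm at most $\zeta$.

\medskip
\noindent\textbf{Assumption 2}: Every matrix $\bm B_q^{(t)}\bm\Phi_q$ has unit diagonal.

\medskip
Assumption 2 is not listed in \cite[Theorem 2]{FMHL}, but Step 2 of its proof invokes it. Subsection \ref{ssec:norm} shows that the theorem is false without it.

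\begin{definition}[\cite{FMHL}]\label{def:coh}
The sub-coherence, block-coherence and noise gain of the network are
\[
\tilde\nu_I=\max_{t,\,q,\,i\ne j}\big|[\bm B_q^{(t)}\bm\Phi_q]_{i,j}\big|,\qquad
\tilde\mu_B=\max_{t,\,q\ne j}\frac1P\norm{\bm B_q^{(t)}\bm\Phi_j},\qquad
C_W=\max_{t,\,q}\norm{\bm B_q^{(t)}}_{2,1},
\]
with $\tilde\nu_I=0$ when $P=1$.
\end{definition}

\begin{theorem}[Convergence rate of Ada-BlockLISTA]\label{thm:main}
Let Assumptions 1 and 2 hold, let $\tilde\mu_B>0$, and suppose that
\begin{equation}\label{eq:s}
s<\frac1{2P}\Big(\tilde\mu_B^{-1}+P-(P-1)\frac{\tilde\nu_I}{\tilde\mu_B}\Big).
\end{equation}
Equivalently, $\rho:=(P-1)\tilde\nu_I+(2s-1)P\tilde\mu_B$ lies in $(0,1)$. Run \eqref{eq:net} with the thresholds
\begin{equation}\label{eq:theta}
\theta^{(t)}=P\tilde\mu_B\sup_{\bm x^*\in\mathcal X(\zeta,s)}\norm{\bm x^{(t)}-\bm x^*}_{2,1}+C_W\sigma .
\end{equation}
Then, whenever $\norm{\bm\varepsilon}_2\le\sigma$, and hence with probability at least $1-\delta$, the following hold for all $\bm x^*\in\mathcal X(\zeta,s)$ and $t\ge0$:
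\begin{enumerate}
\item $\Supp(\bm x^{(t)})\subseteq\Supp(\bm x^*)$.
\item $\norm{\bm x^{(t)}-\bm x^*}_{2,1}\le s\zeta\exp(-c_1t)+c_2\sigma$, where $c_1=-\log\rho>0$ and $c_2=2sC_W/(1-\rho)>0$.
\end{enumerate}
More precisely, if $R_t=\zeta\rho^t+2C_W\sigma/(1-\rho)$ denotes the last bound divided by $s$, then
\begin{equation}\label{eq:inv}
\norm{\bm x_q^{(t)}-\bm x_q^*}_2\le
\begin{cases}
0,& q\notin\Supp(\bm x^*),\\
R_t,& q\in\Supp(\bm x^*).
\end{cases}
\end{equation}
\end{theorem}

Conclusions 1 and 2 are those of \cite[Theorem 2]{FMHL}, with the constants obtained in its appendix. We also follow that appendix on three points of notation. Supports are block supports. The quantities in Definition \ref{def:coh} involve the matrix $\bm W_q^H$ that the network applies, where the printed statement has $\bm W_q$. The supremum in \eqref{eq:theta} runs over $\mathcal X(\zeta,s)$, since over the printed range $\mathbb C^M$ it is infinite.

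Note that \eqref{eq:theta} defines the thresholds recursively, because $\bm x^{(t)}$ depends only on $\bm x^*$, $\bm\varepsilon$ and the earlier thresholds. To make them independent of the noise, one may let the supremum run over all $\norm{\bm\varepsilon}_2\le\sigma$ as well. The proof in the Appendix covers both readings.

The idea of the proof is that \eqref{eq:inv} reproduces itself. If it holds at layer $t$, the threshold is at most $sP\tilde\mu_BR_t+C_W\sigma$. An inactive block then receives an input no larger than the threshold, and stays zero. An active block receives an input so close to $\bm x_q^*$ that, even after shrinkage, it is within $R_{t+1}$.

Table \ref{tab} compares this argument with the earlier ones. From the proof in \cite{FMHL} we retain only the standard coherence estimate for one block. We do not need its two-case lemma on shrinkage, its separate induction and expansion for inactive blocks, its double sum over the support, its recursion for the worst-case error, or its geometric series.

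\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.19\linewidth}|p{0.24\linewidth}|p{0.27\linewidth}|p{0.17\linewidth}}
\hline
 & Fu et al.\ \cite{FMHL} & Jiao et al.\ \cite{JJL} & \textbf{This paper}\\
\hline
Scope & Conclusions 1 and 2 & $P=1$, $2s\mu<1$, preset thresholds, up to a stopping level & Conclusions 1 and 2, and \eqref{eq:inv}\\
\hline
Support and error & Two separate arguments & Together & Together\\
\hline
Origin of the rate & Sum over blocks, take the supremum, solve a recursion & Tune a decay factor, an error-to-threshold ratio, and the first and last thresholds & Substitute the claimed bound\\
\hline
\end{tabular}
\caption{The scope and structure of three convergence proofs.}
\label{tab}
\end{table}

The same proof yields more in three respects:
\begin{itemize}
\item By \eqref{eq:inv}, the Euclidean error is at most $\sqrt s\,R_t$, whereas conclusion 2 gives $sR_t$. Moreover, $\Supp(\bm x^{(t)})=\Supp(\bm x^*)$ as soon as $R_t$ is smaller than the norm of every active block.
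\item The thresholds enter only through the two inequalities in \eqref{eq:window}. Hence the theorem also holds for the explicit choice $\theta^{(t)}=sP\tilde\mu_BR_t+C_W\sigma$, which involves no supremum.
\item Assumption 2 forces a constant step size. If the diagonal entries are only within $\kappa$ of $1$, the last bound in \eqref{eq:three} increases by $\kappa$. The theorem then holds with $\rho+\kappa$ in place of $\rho$, provided $\rho+\kappa<1$. A similar tolerance for $P=1$ appears in \cite[Theorem 2]{AGE}.
\end{itemize}

\section{Examples}
\label{sec:ex}

Here, we examine two networks that can be analyzed by hand. Neither is used in the proof of Theorem \ref{thm:main}.

\subsection{Equality in the Noiseless Case}

Let $N=M-1$, and let the columns of $\bm\Phi$ be the unit vectors of a regular simplex, whose pairwise inner products are $-1/N$. Take $\bm W_q=\bm I$, $\gamma^{(t)}=1$ and $\sigma=0$. Then $(P-1)\tilde\nu_I=(P-1)/N$, $\tilde\mu_B=1/N$ and $\rho=(2sP-1)/N$, so \eqref{eq:s} reads $2s<Q$.

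Let $\bm u=P^{-1/2}[1\cdots1]^T$, and let $\bm x^*$ have $s$ active blocks, all equal to $\zeta\bm u$. We claim that $\bm x^{(t)}$ equals $(\zeta-R_t)\bm u$ on these blocks. It vanishes on the others by Theorem \ref{thm:main}. The claim holds at $t=0$. If it holds at layer $t$, this signal attains the upper bound $sR_t$ on the supremum in \eqref{eq:theta}. Therefore, for active $q$,
\[
\theta^{(t)}=\frac{sP}{N}R_t,\qquad \bm z_q^{(t+1)}=\Big(\zeta-\frac{sP-1}{N}R_t\Big)\bm u .
\]
Since $\zeta\ge\rho R_t$, shrinkage returns $(\zeta-\rho R_t)\bm u$, which proves the claim. Thus $\norm{\bm x^{(t)}-\bm x^*}_{2,1}=s\zeta\exp(-c_1t)$ at every layer, and nothing is lost by sharing the bound equally among the blocks.

The columns of $\bm\Phi$ sum to zero. So if $2s=Q$, the signal equal to $-\zeta\bm u$ on the other $s$ blocks has the same measurements as $\bm x^*$, and equality cannot be allowed in \eqref{eq:s}. For $P=1$, the sharpness of this condition is known \cite{CWX}.

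\subsection{Necessity of the Normalization}
\label{ssec:norm}

Take $N=P=s=1$, $Q=2$, $\bm\Phi=[1\ \ 1]$, $\bm W_q=1$ and $\gamma^{(t)}=1/2$. Assumption 2 fails, but $\tilde\mu_B=1/2$ and \eqref{eq:s} holds. By symmetry, the two entries of $\bm x^{(t)}$ have a common value $v$, whatever the noise and the thresholds. For $\bm x^*=[\zeta\ \ 0]^T$, the error is therefore $|v-\zeta|+|v|\ge\zeta$ at every layer. For any constants $c_1,c_2>0$, this contradicts conclusion 2 once $\zeta>c_2\sigma$ and $t$ is large.

\section{Conclusion}

In this work, we reproved the support guarantee and the linear convergence rate of Ada-BlockLISTA. Both follow from one block-wise bound, which is the claimed error estimate divided by the sparsity level and which each layer preserves. The argument keeps the original condition and constants, and also applies to explicit thresholds and approximately normalized weights.

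\appendix

\section{Convergence Proof}

In this appendix, we first restate the hypotheses as norm bounds and then prove Theorem \ref{thm:main}. We abbreviate $a=(P-1)\tilde\nu_I$, $b=P\tilde\mu_B$ and $\xi=C_W\sigma$.

\subsection{Norm Bounds}

For all $t$, all $j\ne q$ and $\norm{\bm\varepsilon}_2\le\sigma$, we have
\begin{equation}\label{eq:three}
\norm{\bm B_q^{(t)}\bm\Phi_j}\le b,\qquad
\norm{\bm B_q^{(t)}\bm\varepsilon}_2\le\xi,\qquad
\norm{\bm I-\bm B_q^{(t)}\bm\Phi_q}\le a .
\end{equation}
The first bound is the definition of $\tilde\mu_B$, and the second holds because $\norm{\cdot}\le\norm{\cdot}_{2,1}$. The matrix in the third has zero diagonal by Assumption 2, so it is the sum of its $P-1$ cyclic off-diagonals. Each of these has at most one non-zero entry in every row and column, and thus has norm at most $\tilde\nu_I$.

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
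It suffices to prove \eqref{eq:inv}: its first line is conclusion 1, and its sum over $q$ gives conclusion 2. We use induction on $t$, for all inputs in the supremum in \eqref{eq:theta} at once. The case $t=0$ holds because $\bm x^{(0)}=\bm 0$ and $R_0\ge\zeta$.

Assume \eqref{eq:inv} at layer $t$, so that the supremum in \eqref{eq:theta} is at most $sR_t$. Fix an input, write $\mathcal S=\Supp(\bm x^*)$ and $\bm e=\bm x^{(t)}-\bm x^*$, and drop the layer index from $\theta$, $\bm B_q$ and $\bm z_q$. Then
\begin{equation}\label{eq:window}
b\norm{\bm e}_{2,1}+\xi\ \le\ \theta\ \le\ sbR_t+\xi .
\end{equation}
By \eqref{eq:model} and \eqref{eq:net}, $\bm z_q-\bm x_q^*=(\bm I-\bm B_q\bm\Phi_q)\bm e_q-\sum_{j\ne q}\bm B_q\bm\Phi_j\bm e_j+\bm B_q\bm\varepsilon$, so \eqref{eq:three} gives
\begin{equation}\label{eq:one}
\norm{\bm z_q-\bm x_q^*}_2\le a\norm{\bm e_q}_2+b\sum_{j\ne q}\norm{\bm e_j}_2+\xi .
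\end{equation}

If $q\notin\mathcal S$, then $\bm x_q^*=\bm e_q=\bm 0$. Hence $\norm{\bm z_q}_2\le\theta$ by \eqref{eq:one} and \eqref{eq:window}, and $\bm x_q^{(t+1)}=\bm 0$ by \eqref{eq:shrink}.

If $q\in\mathcal S$, the sum in \eqref{eq:one} has at most $s-1$ non-zero terms, and shrinkage moves $\bm z_q$ by at most $\theta\le sbR_t+\xi$. Hence
\[
\norm{\bm x_q^{(t+1)}-\bm x_q^*}_2\le\big(aR_t+(s-1)bR_t+\xi\big)+\big(sbR_t+\xi\big)=\rho R_t+2\xi=R_{t+1}. \qedhere
\]
\end{proof}

\end{document}
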